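\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title{Adding many columns for nearly the price of one:\\ Exact sparse products with a preprocessed integer matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given an arbitrary $n\times n$ matrix $A$ with polynomially bounded integer entries, we study how to preprocess $A$ so that $Ax$ can be computed quickly for every $s$-sparse vector $x$ with such entries.
The direct method reads $s$ columns and takes $\Theta(sn)$ operations.
We show that for fixed $\theta\in(0,1)$ and $s\leq 2^{(\log n)^{1-\theta}}$, polynomial-time preprocessing allows one to compute $Ax$ exactly and deterministically in $O(n\log^7n)$ word operations.
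With $n^{O(\log\log n)}$ preprocessing time, the range extends to $s\leq n^{c/\log\log n}$ for an absolute constant $c>0$.
Nothing about the location of the support of $x$ is known in advance.
Our method superimposes the indices of the requested columns in a few polynomials, and then separates their contributions by an algebraic majority vote.
We also give consequences for the case in which $Ax$, rather than $x$, is sparse.
The results are asymptotic, and the constants are far too large for practical use.
\end{abstract}

\section{Introduction}

Sparsity is the most common reason for a matrix--vector product to be cheap.
If $A$ is $m\times n$ and $x$ has $s$ nonzero entries, then $Ax$ is a combination of $s$ columns, which can be formed in $O(sm)$ operations.
For the Fourier matrix, one can do much better: synthesis takes $O(n\log n)$ operations regardless of $s$, and a sparse spectrum can even be found in sublinear time~\cite{GilbertGIMS:02,HassaniehIKP:12}.
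A transform that is learned from data~\cite{RavishankarB:13} comes with no such algorithm.

Fuchs, Gross, Krahmer, Kueng, and Mixon~\cite{FuchsGKKM:21} asked whether preprocessing can substitute for structure.
They store the images $Az$ of all vectors $z$ in a Kerdock design.
To find the large entries of $Ax$, they form random linear combinations of these stored vectors and take an entrywise median, and then they multiply $x$ by the $s$ relevant rows of $A$.
Their benchmark is the cost $O(sn)$ of direct multiplication when the support is known.
Their estimator, like sparse synthesis itself, rests on a primitive that appears to leave no room for improvement: \emph{add up some vectors, selected at query time from a stored list}.
In this paper, we show that this primitive can be sped up by more than any polylogarithmic factor, for every list of integer vectors with polynomially bounded entries.

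The classical way to exploit preprocessing is to tabulate partial sums, as in the method of the four Russians~\cite{ArlazarovDKF:70}.
For dense products over small alphabets, this and related ideas save one or two logarithmic factors~\cite{LibertyZ:09,Williams:07}.
For sparse vectors, tabulation is much weaker, since storing all sums of $K$ columns takes about $n^K$ vectors and saves only a factor of $K$.
Larsen and Williams~\cite{LarsenW:17} save a factor of $2^{\Omega(\sqrt{\log n})}$ for dense products over the Boolean semiring, using a method that relies on the absence of cancellation.
We note that a fast algorithm for dense vectors does not by itself solve our problem: the relevant $m\times s$ submatrix is one of $\binom{n}{s}$ possibilities, and it is revealed only with the query.

Larger savings are known when more is provided.
Kedlaya and Umans~\cite{KedlayaU:11} preprocess a polynomial so that it can be evaluated in polylogarithmic time; here, the query vectors have Vandermonde structure.
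Alman and Vassilevska Williams~\cite{AlmanV:26} obtain polynomial savings for thin matrix products and for ``hinted'' matrix--vector products, in which the possible query vectors are announced in an earlier phase.
A construction of Alman (see Lemma~15.2(a) in~\cite{Ye:26}) applies a matrix with $t$ nonzero entries per row and column at a cost of $(\log t)^{O(1)}$ per entry, provided it is applied to a very large batch of vectors at once.
For a single unannounced sparse vector and an arbitrary integer matrix, we know of no published method that saves more than a polylogarithmic factor with polynomial preprocessing.

There is a good reason for this.
If the entries of a real $m\times s$ matrix are algebraically independent, then every straight-line program that applies it takes $\Omega(sm)$ operations, even with free preprocessing~\cite{Winograd:70}.
Our algorithm escapes this bound by using the discreteness of the query to decide which memory cells to read.

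\subsection{Our approach}

Throughout, $\log$ denotes the base-$2$ logarithm.
We count operations on a random access machine whose words are long enough to hold an input entry or a memory address.
A sparse vector is given as a list of indices and values.
We address the following:

\begin{problem}
Given $A\in\Z^{m\times n}$ and $s\in\mathbb{N}$, preprocess $A$ so that $Ax$ can be computed in time nearly linear in $m$ for every $s$-sparse $x\in\Z^n$.
\end{problem}

Our main result has a parameter $\sigma$ that trades preprocessing time for sparsity.

\begin{theorem}
\label{thm.main}
There is an absolute constant $c>0$ such that the following holds.
Take integers $m,n\geq2$ and $L\geq\log(mn)$, and integers $\sigma$ and $s$ such that
\[
2\leq\sigma\leq L,
\qquad
2\leq s\leq m^{c/(\sigma^2\log L)}.
\]
Every $A\in\Z^{m\times n}$ with entries of magnitude at most $2^L$ can be deterministically preprocessed in
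\[
(mL)^{O(1)}\,n^{O(\log L/\log\sigma)}
\]
operations so that, for every $s$-sparse $x\in\Z^n$ with entries of magnitude at most $2^L$, the product $Ax$ can be computed exactly and deterministically in $O(mL^7)$ operations.
\end{theorem}

To interpret this, take $m=n$ large and $L=O(\log n)$.
For fixed $\theta\in(0,1)$, the choice $\sigma=\lceil L^{\theta/3}\rceil$ handles every $s\leq2^{(\log n)^{1-\theta}}$ with $n^{O(1/\theta)}$ preprocessing.
The choice $\sigma=2$ handles sparsity up to $n^{\Omega(1/\log\log n)}$ with $n^{O(\log\log n)}$ preprocessing.
In both cases, a query costs $O(n\log^7n)$ operations.
Vectors with larger support can be split into pieces.

The proof reduces to the following task over a small prime field $\F_p$.
There are $s$ \emph{slots}, each slot $j$ receives a \emph{label} $\alpha_j\in[M]$ that selects a stored vector, and we must add the selected vectors.
We regard each stored vector as the list of coefficients of a polynomial $F_{j,\alpha}(z)$ in $d$ variables.
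We then construct a polynomial $T(z,\xi)$ that depends only on the stored vectors, and a polynomial map $h(z)$ that depends only on the labels, such that
\begin{itemize}
\item[(i)]
$h$ has few coordinates, and so $T$ can be tabulated,
\item[(ii)]
$h$ can be evaluated on a grid in time nearly linear in the size of the grid, and
\item[(iii)]
on this grid, $T(z,h(z))$ equals $\sum_jF_{j,\alpha_j}(z)$ plus an error that avoids a fixed half of the monomials.
\end{itemize}
If we store the data in that half of the monomials, then one table lookup per grid point and one interpolation suffice to recover the sum.
See Algorithm~\ref{alg.main} for a summary.

\begin{algorithm}[t]
\SetAlgoLined
\KwData{Polynomials $F_{j,\alpha}$ over $\F_p$ supported on the good exponents $\mathcal{G}$ (see Section~\ref{sec.vote}), stream of label tuples $(\alpha_1,\ldots,\alpha_s)\in[M]^s$}
\KwResult{The coefficients of $\sum_{j\in[s]}F_{j,\alpha_j}$}

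\medskip

\textit{Preprocessing step}\\
Construct the sets $C_j$ and words $y_\alpha$ of Proposition~\ref{prop.packing}\\
Construct the polynomial $T$ of Theorem~\ref{thm.identity}\\
Store $T(z,\xi)$ for every grid point $z$ and every $\xi\in\F_p^v$

\medskip

\textit{Streaming step}\\
Evaluate the map $h$ defined by~\eqref{eq.address} at every grid point $z$\\
Look up $T(z,h(z))$ for every grid point $z$\\
Interpolate these values and output the coefficients indexed by $\mathcal{G}$

\caption{Adding $s$ selected vectors with one lookup per grid point
\label{alg.main}}
\end{algorithm}

The mechanism behind (iii) is a majority vote.
Suppose we know a vector $u$ and observe $\xi=yu+\nu$, where $y\in\{0,1\}$ and $\nu$ is interference from other slots.
Given a form $\Phi$ of degree $2\tau-1$, expand $\Phi(u)=\Phi(\xi+(u-\xi))$, and keep the terms in which a majority of the factors come from $\xi$.
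The result is $y\Phi(u)$ up to terms of degree at least $\tau$ in $\nu$.
These terms are not small in any numerical sense.
However, each slot will own a set of variables in which the interference has low degree, and so every error term has unusually few large exponents in those variables.
Such monomials are so rare that we can afford to discard them for all $s$ slots at once.

Several ingredients have precedents.
The two-valued vote above is a homogeneous version of the modulus-amplifying polynomials in~\cite{BeigelT:94}.
Chinese remaindering into fully tabulated small fields is taken from~\cite{KedlayaU:11}.
The sets of variables form a Nisan--Wigderson design~\cite{NisanW:94}, and the scarcity of monomials of atypical degree is familiar from~\cite{CrootLP:17}.
The conclusion is reminiscent of Uhlig's mass production of Boolean functions~\cite{Uhlig:74}, though that result concerns circuit size rather than memory access.

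Theorem~\ref{thm.main} also has consequences for the setting of~\cite{FuchsGKKM:21}, in which the output is sparse.
Let $\operatorname{tail}_s(y)$ denote the $\ell_1$-distance from $y$ to the set of $s$-sparse vectors.

\begin{theorem}
\label{thm.output}
There is an absolute constant $c'>0$ such that the following hold for every fixed $C\in\mathbb{N}$ and all sufficiently large $n$.
\begin{itemize}
\item[(a)]
Take $s\in[n]$ and $A\in\Z^{n\times n}$ with entries of magnitude at most $n^C$.
After deterministic polynomial-time preprocessing, given any $x\in\Z^n$ with entries of magnitude at most $n^C$ such that $Ax$ is $s$-sparse, one can compute $Ax$ exactly in
\[
n\,s^{1-c'/\log\log n}(\log n)^{O(1)}
\]
operations.
\item[(b)]
Take $1\leq s\leq n^{c'/\log\log n}$ and an orthogonal $A\in\R^{n\times n}$.
After zero-error randomized preprocessing in expected polynomial time, given any unit vector $x\in\R^n$, one can compute an $s$-sparse $\hat y$ with
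\[
\|\hat y-Ax\|_1\leq2\operatorname{tail}_s(Ax)+n^{-C}
\]
in $n(\log n)^{O(1)}$ operations.
Here, $A$ and $x$ are read to $O(\log n)$ bits of precision.
\end{itemize}
In both cases, the query algorithm is deterministic.
\end{theorem}

Combining Theorems~\ref{thm.main} and~\ref{thm.output}(b), signals that are $2^{(\log n)^{1-\theta}}$-sparse in an arbitrary orthonormal basis can be both analyzed and synthesized to inverse-polynomial accuracy in nearly linear time, after polynomial preprocessing.

We emphasize what is not proved.
Our savings are $n^{o(1)}$, and so they do not contradict the online matrix--vector multiplication conjecture~\cite{HenzingerKNS:15}.
Theorem~\ref{thm.output}(b) measures approximate sparsity in $\ell_1$, whereas~\cite{FuchsGKKM:21} uses $\ell_\infty$.
Finally, our constants rule out an implementation, and so we report no experiments.

\subsection{Outline}

In the next section, we construct a majority vote among arbitrarily many labels, and we use it to establish (iii).
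Section~\ref{sec.tables} accounts for the running time and proves Theorem~\ref{thm.main}.
We conclude in Section~\ref{sec.output} with the proof of Theorem~\ref{thm.output}.

\section{Set designs and the algebraic majority vote}
\label{sec.vote}

Fix integers $s,M,\sigma\geq2$, and put
\[
r:=\lceil2\ln(2s)\rceil,
\qquad
k:=192\sigma r,
\qquad
d:=1536\sigma k.
\]
Let $v$ be the smallest multiple of $8$ such that $v\geq8k$ and $\sigma^{v/6}\geq M$, and put
\[
\tau:=(k+1)v,
\qquad
N:=12\sigma\tau.
\]
Fix a prime $p\geq N$.
The \textbf{grid} is $\{0,\ldots,N-1\}^d\subseteq\F_p^d$, and $\Sigma:=\{0,\ldots,\sigma-1\}\subseteq\F_p$.
We say an integer exponent is \textbf{high} if it is at least $N-\tau/4$.
A \textbf{form} is a homogeneous polynomial.

\begin{proposition}
\label{prop.packing}
With the above parameters, the following hold.
\begin{itemize}
\item[(a)]
There are sets $C_1,\ldots,C_s\subseteq[d]$ of size $k$ with $|C_j\cap C_{j'}|\leq r$ whenever $j\neq j'$.
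\item[(b)]
There are words $y_1,\ldots,y_M\colon[v]\to\Sigma$, any two of which differ in at least $v/4$ positions.
\item[(c)]
Call $f\in\{0,\ldots,N-1\}^d$ \textbf{good} if for every $j\in[s]$, more than $2r$ of the entries $\{f_i\}_{i\in C_j}$ are high.
The set $\mathcal{G}$ of good $f$ has size at least $N^d/2$.
\end{itemize}
All of these objects can be constructed in $p^{O(d+v)}$ operations.
\end{proposition}

For each slot $j$, let $u^{(j)}(z):=(e_0,\ldots,e_k)$ denote the elementary symmetric polynomials in the variables $\{z_i\}_{i\in C_j}$, where $e_0=1$.
Each of these has degree at most $1$ in every variable.
Thus, a form of degree $N-1$ in $u^{(j)}$ has degree at most $N-1$ in every variable.
The following near converse is a quantitative version of the classical fact that the polynomial ring is a finite module over the symmetric polynomials.

\begin{proposition}
\label{prop.symmetric}
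Fix $j\in[s]$.
Every $F\in\F_p[z_1,\ldots,z_d]$ of degree at most $N-1$ in each variable can be written as
\[
F(z)=\sum_\iota G_\iota(z)\,\Phi_\iota(u^{(j)}(z)),
\]
where each $\Phi_\iota$ is a form of degree $N-1$, and each $G_\iota$ is a monomial of degree at most $k-1$ in $z_i$ for every $i\in C_j$.
This representation can be found in $p^{O(d)}$ operations.
\end{proposition}

We prove Propositions~\ref{prop.packing} and~\ref{prop.symmetric} at the end of Section~\ref{sec.tables}.
We also need a classical theorem of Macaulay~\cite{Macaulay:16}:

\begin{proposition}
\label{prop.macaulay}
Suppose that $t$ forms of positive degrees $d_1,\ldots,d_t$ in $t$ variables over a field have no common zero other than the origin over the algebraic closure.
Then the ideal they generate contains every form of degree greater than $\sum_{i}(d_i-1)$.
\end{proposition}

Indeed, such forms are a regular sequence, and so the Hilbert series of the quotient ring is $\prod_i(1+q+\cdots+q^{d_i-1})$.

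We now construct the vote.
Consider variables $u=(u_0,\ldots,u_k)$ and $\xi=(\xi_1,\ldots,\xi_v)$, and for each $t\in[v]$, define the linear form $\lambda_t(u):=\sum_{b=0}^ku_bt^{k-b}$.
Then
\begin{equation}
\label{eq.product}
\lambda_t(u^{(j)}(z))=\prod_{i\in C_j}(t+z_i).
\end{equation}
Since $1,\ldots,v$ are distinct in $\F_p$, at most $k$ of the forms $\lambda_t$ vanish at any $u\neq0$, even over the algebraic closure.
For each label $\alpha\in[M]$, let $I_\alpha\subseteq\F_p[u,\xi]$ denote the ideal generated by
\[
\ell_{\alpha,t}:=\xi_t-y_\alpha(t)\lambda_t(u),
\qquad
t\in[v].
\]
One should think of $\ell_{\alpha,t}$ as the interference in the observation $\xi_t$ when the true label is $\alpha$.
The next result separates one label from all the others to order $\tau$.
Crucially, the ratio $\tau/N=1/(12\sigma)$ between this order and the degree does not depend on the number of labels.

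\begin{lemma}
\label{lem.vote}
For every $\alpha\in[M]$ and every form $\Phi\in\F_p[u]$ of degree $N-1$, there is a form $V_{\alpha,\Phi}\in\F_p[u,\xi]$ of degree $N-1$ such that
\[
V_{\alpha,\Phi}-\Phi\in I_\alpha^\tau,
\qquad
V_{\alpha,\Phi}\in I_\beta^\tau
\quad\text{for every }\beta\neq\alpha.
\]
\end{lemma}

\begin{proof}
Define forms $w_t$ and $g_b$ by
\[
w_t:=\prod_{a\in\Sigma\setminus\{y_\alpha(t)\}}\big(\xi_t-a\lambda_t(u)\big),
\qquad
\prod_{t\in[v]}(X+w_t)=\sum_{b=0}^vg_bX^b.
\]
We only use $g_0,\ldots,g_k$.
These have positive degrees $(v-b)(\sigma-1)\leq\sigma v$.

First, take $\beta\neq\alpha$.
For at least $v/4$ indices $t$, we have $y_\beta(t)\neq y_\alpha(t)$, in which case $\ell_{\beta,t}$ divides $w_t$.
For $b\leq k$, the form $g_b$ is a sum of products that each omit at most $k\leq v/8$ of the $w_t$.
It follows that
\begin{equation}
\label{eq.vanish}
g_0,\ldots,g_k\in I_\beta^{v/8}.
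\end{equation}

Next, we claim that the $v+k+1$ forms $\ell_{\alpha,1},\ldots,\ell_{\alpha,v},g_0,\ldots,g_k$ have no nontrivial common zero.
At a common zero, $X^{k+1}$ divides $\prod_t(X+w_t)$, and so at least $k+1$ of the $w_t$ vanish.
Since $\xi_t=y_\alpha(t)\lambda_t(u)$ at this point, each $w_t$ is a nonzero multiple of $\lambda_t(u)^{\sigma-1}$.
Then at least $k+1$ of the $\lambda_t(u)$ vanish, which forces $u=0$, and hence $\xi=0$.

By Proposition~\ref{prop.macaulay}, every form of degree greater than $(k+1)\sigma v=\sigma\tau$ is a combination of these $v+k+1$ forms whose coefficients are forms of smaller degree.
We apply this to $\Phi$, then to the coefficients, and so on, until $\Phi$ is expressed as a sum of terms
\[
R\cdot\prod_{t\in[v]}\ell_{\alpha,t}^{a_t}\cdot\prod_{b=0}^kg_b^{n_b},
\]
each of total degree $N-1$, where $R$ is a form of degree at most $\sigma\tau$.
Let $V_{\alpha,\Phi}$ be the sum of the terms with $\sum_ta_t\leq\tau-1$.
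The other terms reside in $I_\alpha^\tau$, which gives the first assertion.
For each term that we keep, comparing degrees gives
\[
\sigma v\sum_bn_b
\geq(N-1)-(\tau-1)-\sigma\tau
\geq8\sigma\tau.
\]
That is, $(v/8)\sum_bn_b\geq\tau$, and so the second assertion follows from~\eqref{eq.vanish}.
\end{proof}

Given labels $\alpha_1,\ldots,\alpha_s\in[M]$, we superimpose them in the map $h=(h_1,\ldots,h_v)$ defined by
\begin{equation}
\label{eq.address}
h_t(z):=\sum_{j\in[s]}y_{\alpha_j}(t)\prod_{i\in C_j}(t+z_i).
\end{equation}
We can now hold the votes of all the slots on this one map.

\begin{theorem}
\label{thm.identity}
For each $j\in[s]$ and $\alpha\in[M]$, let $F_{j,\alpha}$ be any $\F_p$-linear combination of the monomials $\{z^f\}_{f\in\mathcal{G}}$.
There is a polynomial $T\in\F_p[z,\xi]$ with the following property.
For any labels $\alpha_1,\ldots,\alpha_s$, let $P$ denote the unique polynomial of degree at most $N-1$ in each variable that agrees with $T(z,h(z))$ on the grid.
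Then for every $f\in\mathcal{G}$, the coefficients of $z^f$ in $P$ and in $\sum_{j\in[s]}F_{j,\alpha_j}$ are equal.
\end{theorem}

\begin{proof}
For each $j$ and $\alpha$, write $F_{j,\alpha}=\sum_\iota G_\iota\,\Phi_\iota(u^{(j)})$ as in Proposition~\ref{prop.symmetric}, and put
\[
T_{j,\alpha}(z,\xi):=\sum_\iota G_\iota(z)\,V_{\alpha,\Phi_\iota}(u^{(j)}(z),\xi),
\qquad
T:=\sum_{j\in[s]}\sum_{\alpha\in[M]}T_{j,\alpha}.
\]
Now fix the labels, and define
\[
E_j(z):=\sum_{\alpha\in[M]}T_{j,\alpha}(z,h(z))-F_{j,\alpha_j}(z).
\]
We claim that every monomial in $E_j$ has at most $2r$ high exponents among the variables indexed by $C_j$.

By Lemma~\ref{lem.vote}, both $V_{\alpha_j,\Phi}-\Phi$ and $V_{\alpha,\Phi}$ for $\alpha\neq\alpha_j$ reside in $I_{\alpha_j}^\tau$.
Thus, $E_j$ is a sum of terms $G(z)\,W(u^{(j)}(z),h(z))$, where $W\in I_{\alpha_j}^\tau$ is a form of degree $N-1$, and $G$ has degree at most $k-1$ in $z_i$ for each $i\in C_j$.
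The $u_b$ and the $\ell_{\alpha_j,t}$ together form a system of linear coordinates.
In these coordinates, $W$ is a linear combination of products of $\mu$ factors $\ell_{\alpha_j,t}$ and $N-1-\mu$ factors $u_b$, for various $\mu\geq\tau$.
By~\eqref{eq.product} and~\eqref{eq.address}, we have
\[
\ell_{\alpha_j,t}(u^{(j)}(z),h(z))
=\sum_{j'\neq j}y_{\alpha_{j'}}(t)\prod_{i\in C_{j'}}(t+z_i),
\]
and by Proposition~\ref{prop.packing}(a), this polynomial has total degree at most $r$ in $\{z_i\}_{i\in C_j}$.

Consider a monomial $z^f$ that arises from one of these products after multiplying by $G$, and let $z^\gamma$ denote the part contributed by the $\mu$ interference factors.
Since each coordinate of $u^{(j)}$ is multilinear, we have
\[
\sum_{i\in C_j}\gamma_i\leq\mu r,
\qquad
f_i\leq(k-1)+(N-1-\mu)+\gamma_i
\quad\text{for every }i\in C_j.
\]
If $i\in C_j$ and $f_i$ is high, then since $k\leq\tau/4$ and $\mu\geq\tau$, it follows that
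\[
\gamma_i
\geq\mu-\frac{\tau}{4}-k
\geq\mu-\frac{\tau}{2}
\geq\frac{\mu}{2}.
\]
This can hold for at most $2r$ indices $i\in C_j$, which proves the claim.

Finally, $P$ is obtained from $T(z,h(z))=\sum_jF_{j,\alpha_j}+\sum_jE_j$ by reducing modulo the univariate polynomial $\prod_{a=0}^{N-1}(z_i-a)$ for each $i\in[d]$.
This reduction leaves every $F_{j,\alpha_j}$ unchanged.
It replaces each monomial of $E_j$ with a combination of monomials whose exponents are entrywise no larger.
These still have at most $2r$ high exponents in $C_j$, and so none of them is good.
\end{proof}

\section{Fast products with lookup tables}
\label{sec.tables}

The polynomial $T$ is enormous, but the streaming step only needs one of its values at each grid point.
Since $h$ has just $v$ coordinates, we can store every value that might be requested.

\begin{lemma}
\label{lem.cost}
The preprocessing step of Algorithm~\ref{alg.main} can be performed in $p^{O(d+v)}$ operations, and the streaming step can be performed in $O(vdN^{d+1})$ operations.
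\end{lemma}

\begin{proof}
Observe that $s\leq2^k$ and $M\leq\sigma^v$, and so there are $p^{O(d+v)}$ pairs $(j,\alpha)$.
A form of degree $N-1$ in $(u,\xi)$ has at most $N^{v+k+1}$ coefficients.
It resides in $I_\beta^\tau$ precisely when certain of its coefficients vanish after a linear change of variables.
Thus, the conditions in Lemma~\ref{lem.vote} form a consistent linear system of size $p^{O(d+v)}$, which we solve by Gaussian elimination.
Together with Propositions~\ref{prop.packing} and~\ref{prop.symmetric}, this allows us to compute all $N^dp^v$ table entries in the claimed time.

For the streaming step, expand each $h_t$ into monomials in $O(sk2^k)\leq O(dN^d)$ operations.
A polynomial of degree at most $N-1$ in each variable is evaluated on the grid by applying an $N\times N$ Vandermonde matrix along each of the $d$ axes, which takes $O(dN^{d+1})$ operations.
We do this for each $t\in[v]$.
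Forming the addresses and reading the table takes $O(vN^d)$ operations.
To interpolate, we apply the inverse Vandermonde matrix along each axis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Take the parameters of Section~\ref{sec.vote} with $M:=n+1$.
The labels stand for the $n$ columns of $A$ and the zero vector.
Since $r\leq4\log s$, there is an absolute constant $C_0$ such that
\[
k\leq d\leq C_0\sigma^2\log s\leq C_0c\cdot\frac{\log m}{\log L}.
\]
Put $c:=1/(12C_0)$.
Then $k\leq d\leq L$, and since $M\leq2^L$ and $L\geq2$, we have
\[
v\leq8L+8\leq12L,
\qquad
N=12\sigma(k+1)v\leq288L^3\leq L^{12},
\qquad
N^d\leq2^{12d\log L}\leq m.
\]

Partition the rows of $A$ into blocks of size $N^d/2$, padding the last block with zeros.
There are $O(m/N^d)$ blocks, and by Proposition~\ref{prop.packing}(c), we may index the rows of each block by distinct members of $\mathcal{G}$.
Select the first $2L+2$ primes $p\geq N$, all of which are at most $L^{O(1)}$ by Chebyshev's estimate.
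For each block and each prime, run the preprocessing step of Algorithm~\ref{alg.main}, where the coefficients of $F_{j,\alpha}$ are the entries of column $\alpha$ in that block, reduced modulo $p$.
Since $v=O(k+\log n/\log\sigma)$ and $d\log L=O(\log m)$, Lemma~\ref{lem.cost} bounds the cost of each run by
\[
p^{O(d+v)}=m^{O(1)}\,n^{O(\log L/\log\sigma)}.
\]

Given an $s$-sparse $x$, expand its positive and negative parts in binary.
This expresses $x$ as a combination of $2(L+1)$ vectors $x'\in\{0,1\}^n$, each $s$-sparse, whose coefficients are signed powers of $2$.
For each $x'$, assign the members of its support to distinct slots, and give the remaining slots the label of the zero vector.
By Theorem~\ref{thm.identity}, running the streaming step on every block produces $Ax'$ modulo $p$.
By Lemma~\ref{lem.cost}, this takes
\[
O\Big(\frac{m}{N^d}\cdot vdN^{d+1}\Big)=O(mL^5)
\]
operations.
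The entries of $Ax'$ have magnitude at most $s2^L\leq2^{2L}$, while the product of our primes exceeds $2^{2L+1}$.
Thus, Chinese remaindering recovers $Ax'$ in $O(mL^2)$ additional operations.
Summing over the $O(L)$ primes and the $O(L)$ vectors $x'$ gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.packing}]
For (a), put $w:=1536\sigma=8k/r$, identify $[d]$ with $[k]\times[w]$, and consider the graphs of functions $[k]\to[w]$.
The fraction of functions that agree with a given one in at least $r$ positions is at most
\[
\binom{k}{r}w^{-r}
\leq\Big(\frac{\mathrm{e}k}{rw}\Big)^r
=\Big(\frac{\mathrm{e}}{8}\Big)^r
\leq\mathrm{e}^{-r}
<\frac{1}{s}.
\]
As such, we may greedily select $s$ graphs from the $w^k\leq2^d$ candidates.

For (b), the number of words within distance $v/4$ of a given word is at most
\[
\sum_{i\leq v/4}\binom{v}{i}(\sigma-1)^i
\leq2^{0.82v}(\sigma-1)^{v/4}
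\leq\sigma^{5v/6}.
\]
The last step is immediate for $\sigma=2$, and for $\sigma\geq3$, it follows from $0.82\leq\frac{7}{12}\log3$.
Greedy selection then gives at least $\sigma^{v/6}\geq M$ words.

For (c), draw $f$ uniformly at random.
Its entries are independently high with probability $\tau/(4N)=1/(48\sigma)$, and so the number of high entries in $C_j$ is binomial with mean $4r$.
By the multiplicative Chernoff bound, this number is at most $2r$ with probability at most $\mathrm{e}^{-r/2}\leq1/(2s)$.
A union bound over $j\in[s]$ gives the claim, and $\mathcal{G}$ can be listed by enumeration.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.symmetric}]
By linearity, we may assume that $F$ is a monomial.
The variables outside of $C_j$ can be absorbed into the $G_\iota$, and so after relabeling, we may take $F=z_1^{f_1}\cdots z_k^{f_k}$ with every $f_i\leq N-1$.
We work over $\Z$ and reduce modulo $p$ at the end.
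With auxiliary variables $\zeta_1,\ldots,\zeta_k$, put
\[
\Delta(z):=\prod_{a<b}(z_a-z_b),
\qquad
K(\zeta,z):=\frac{1}{\Delta(z)}\sum_{\pi\in S_k}\operatorname{sgn}(\pi)\prod_{i\in[k]}z_{\pi(i)}^{f_i}\prod_{a<b}(\zeta_a-z_{\pi(b)}).
\]
The sum is alternating in $z$, and so $K$ is an integer polynomial that is symmetric in $z$.
The sum has degree at most $(N-1)+(k-1)$ in each $z_i$, while $\Delta$ has degree exactly $k-1$ in each $z_i$.
Thus, $K$ has degree at most $N-1$ in each $z_i$.
It has degree at most $k-1$ in each $\zeta_a$.

When $\zeta=z$, the term indexed by $\pi$ vanishes unless $\pi(b)\geq b$ for every $b$, that is, unless $\pi$ is the identity.
It follows that $K(z,z)=F$.
Expanding $K$ in monomials of $\zeta$ and then setting $\zeta=z$ therefore gives $F=\sum_\iota G_\iota S_\iota$, where the $G_\iota$ are as required and each $S_\iota$ is symmetric of degree at most $N-1$ in each variable.

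It remains to express $S_\iota$ in terms of $u^{(j)}$.
The standard algorithm cancels the lexicographically leading monomial $z_1^{a_1}\cdots z_k^{a_k}$ by subtracting a multiple of $e_1^{a_1-a_2}e_2^{a_2-a_3}\cdots e_k^{a_k}$.
This is a product of $a_1\leq N-1$ elementary symmetric polynomials.
Padding each such product with factors of $e_0=1$ gives a form $\Phi_\iota$ of degree $N-1$.
Every polynomial in this computation has $N^{O(k)}$ coefficients, and $k!\leq N^k$, which gives the claimed runtime.
\end{proof}

\section{Sparse outputs}
\label{sec.output}

In this section, we combine Theorem~\ref{thm.main} with standard methods of sparse recovery.
We take $c':=c/32$.
In both parts, we will have $L=O(\log n)$, and so $\log L\leq2\log\log n$ for large $n$.
We use Theorem~\ref{thm.main} with $\sigma=2$ in the following form: a matrix with $m\leq 2n$ rows, at most $m^{c/(8\log\log n)}$ columns, and $O(\log n)$-bit entries can be preprocessed in polynomial time, and then applied to any vector with $O(\log n)$-bit entries in $O(m\log^7n)$ operations.
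(This is trivial for a single column.)

\begin{proof}[Proof of Theorem~\ref{thm.output}(a)]
Select a prime $q$ between $2n^{2C+1}$ and $4n^{2C+1}$, so that $Ax$ is determined by its residue modulo $q$.
Define $H\in\F_q^{2s\times n}$ by $H_{ti}:=i^{t-1}$, and let $B$ denote the lift of $HA$ to a matrix with entries in $\{0,\ldots,q-1\}$.
Split $B$ into blocks of at most
\[
w:=\big\lfloor(2s)^{c/(8\log\log n)}\big\rfloor
\]
columns, and preprocess each block.
Then $Bx$ can be computed in $O(\lceil n/w\rceil\,s\log^7n)$ operations, which is within the claimed bound.

Modulo $q$, the vector $Bx$ lists the first $2s$ weighted power sums $\sum_i(Ax)_i\,i^{t-1}$ of the $s$-sparse vector $Ax$.
Reed--Solomon decoding recovers $Ax$ from these in $n(\log n)^{O(1)}$ operations: find the locator polynomial with the fast Euclidean algorithm, evaluate it at $1,\ldots,n$ to find the support, and solve a transposed Vandermonde system for the values; see~\cite{GathenG:13,KaltofenL:88}.
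\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.output}(b)]
We first construct a sketch in the manner of Ailon and Chazelle~\cite{AilonC:09}.
Let $H$ consist of the first $n$ columns of the $\pm1$ Walsh--Hadamard matrix whose order is the power of $2$ in $[n,2n)$.
Let $\Lambda$ be a diagonal matrix of random signs, and let $\Psi$ consist of $D$ independent uniformly random rows of $H\Lambda$, scaled by $D^{-1/2}$.
Let $a_i^\top$ denote the $i$th row of $A$.

By Hoeffding's inequality and a union bound, with probability at least $3/4$, every entry of every $H\Lambda a_i$ has magnitude $O(\sqrt{\log n})$.
In this event, $\langle\Psi a_i,\Psi a_{i'}\rangle$ is an average of $D$ independent variables of magnitude $O(\log n)$ and mean $\langle a_i,a_{i'}\rangle$.
Put $W:=A\Psi^\top$.
A second application of Hoeffding's inequality shows that for some $D=O(s^2\log^3n)$, every entry of $WW^\top-I$ has magnitude at most $1/(12s)$ with overall probability at least $1/2$.
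We redraw until a numerical check certifies that
\begin{equation}
\label{eq.coherence}
\max_{i,i'}|(WW^\top-I)_{ii'}|\leq\frac{1}{6s}.
\end{equation}
For large $n$, we have $D\leq n^{c/(8\log\log n)}$ and $sD\leq n$.
In particular, we may preprocess a fixed-point approximation of the $n\times D$ matrix $W$ in polynomial time.

Given $x$, put $y:=Ax$, and compute $\Psi x=W^\top y$ with the fast Walsh--Hadamard transform.
We then run iterative hard thresholding~\cite{BlumensathD:09}.
Starting with $y^{(0)}:=0$, compute a vector $w$ within $\ell_\infty$-distance $\eta:=n^{-C}/(12s)$ of
\[
y^{(t)}+W(\Psi x-W^\top y^{(t)})
=y+(WW^\top-I)(y-y^{(t)}),
\]
and let $y^{(t+1)}$ be the restriction of $w$ to the set $S'$ of its $s$ entries of largest magnitude.

Put $E_t:=\|y-y^{(t)}\|_1$.
By~\eqref{eq.coherence}, we have $\|w-y\|_\infty\leq\delta:=E_t/(6s)+\eta$.
Letting $S$ index the $s$ largest-magnitude entries of $y$, it follows that
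\[
\|y_{S'}\|_1
\geq\|w_{S'}\|_1-s\delta
\geq\|w_S\|_1-s\delta
\geq\|y_S\|_1-2s\delta.
\]
Splitting the error between $S'$ and its complement then gives
\[
E_{t+1}
\leq s\delta+\operatorname{tail}_s(y)+2s\delta
=\frac{E_t}{2}+\operatorname{tail}_s(y)+3s\eta.
\]
Since $E_0\leq\sqrt{n}$, we conclude that $E_t\leq2^{-t}\sqrt{n}+2\operatorname{tail}_s(y)+6s\eta$, and so $O(\log n)$ iterations deliver the claimed accuracy.

This bound also shows that every vector in the computation has entries of magnitude $n^{O(1)}$, and the same holds for $W$.
Thus, fixed-point numbers with $O(\log n)$ bits suffice to achieve accuracy $\eta$ in each iteration.
The product $W^\top y^{(t)}$ takes $O(sD)\leq O(n)$ operations directly, and the product with $W$ takes $O(n\log^7n)$ operations by Theorem~\ref{thm.main}.
\end{proof}

\end{document}
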